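# A Sharp Consistency Threshold for Minimum Description Length Segmentation in Quantile Regression

Claude

*Autonomous unpublished manuscript*

This article determines when the minimum description length (MDL) criterion for piecewise quantile regression finds the right number of break points, a question left open by Aue, Cheung, Lee, and Zhong (2014). If every fitted segment must contain a fixed fraction of the sample, the criterion consistently selects both the number of breaks and the predictors, and the coefficient estimators have the oracle property. Only a logarithmic moment of the innovations is needed. If shorter segments are permitted, as they are in practice, consistency is governed by an explicit threshold involving one constant of each innovation distribution. On one side of the threshold all of the preceding conclusions hold, with no upper bound imposed on the number of breaks. On the other side the number of fitted breaks grows like a power of the sample size, and the exact exponent is found.

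KEY WORDS: Central condition; Heavy tails; Minimal penalty; Oracle property; Structural breaks.

## 1. INTRODUCTION

Quantile regression (QR), introduced by Koenker and Bassett (1978), describes how predictors act on a chosen part of a response distribution. Over a long observation period, both the coefficients and the set of relevant predictors may change. Aue et al. (2014) proposed to estimate all of these features by minimizing one MDL criterion. Their main theorem gives consistency of the break fractions and, on each segment, oracle properties. It assumes that the number of breaks is known and that candidate segments have length proportional to the sample size $n$. Their algorithm uses neither restriction, and they left open whether the number of breaks is estimated consistently. The extension to quantile autoregressions by Aue et al. (2017) also takes this number as known.

Other ways of counting breaks in quantiles have been studied. Bai (1998) used a penalty of order $\sqrt n$ for median regression, and Oka and Qu (2011) used sequential tests. Ciuperca (2016) obtained bounded dating errors, oracle properties, and a consistent counting criterion for an adaptive LASSO, with segments of length at least $n^a$, $a>1/2$. Jula Vanegas, Behr, and Munk (2022) gave a multiscale method for piecewise constant quantiles. For MDL itself, the consistency theory of Davis and Yau (2013) requires a smooth likelihood and so excludes the check function.

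Precise information on the size of the penalty is available mainly for least squares. See Yao (1988), Zheng, Eckley, and Fearnhead (2022), and in particular Verzelen et al. (2023), who identified the minimal constant for a multiscale penalty in the mean change problem. In QR the working likelihood is generally misspecified, so the minimal constant has to depend on the innovation distribution.

The present article makes two contributions. Theorem 1 answers the open question affirmatively under the design assumption of Aue et al. (2014). Theorem 2, the main result, removes the requirement of proportional segment lengths. It gives the exact minimal penalty and the exact polynomial order of oversegmentation below it. In particular, when the minimum segment length is fixed, the criterion selects $n^{1-o_P(1)}$ breaks for every innovation distribution without an exponential moment.

Several ideas are borrowed. The constant that governs short segments is the critical rate in the central condition of learning theory (van Erven et al. 2015; Grünwald and Mehta 2020). Combining an exponential moment bound with a Kraft-type sum goes back to Barron and Cover (1991). Scale-dependent grids are standard in multiscale testing (Dümbgen and Spokoiny 2001). The special role of windows of logarithmic length is familiar from Erdős and Rényi (1970) and Kabluchko and Wang (2014). The sharp constant comes from a joint bound for arbitrarily many adjacent segments (Lemma 3).

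Sections 2 and 3 introduce the model and the criterion. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2. PIECEWISE QUANTILE REGRESSION

Fix $\tau\in(0,1)$, an integer $m^0\ge0$, and fractions $0=\lambda_0^0<\dots<\lambda^0_{m^0+1}=1$ with smallest spacing $\lambda_{\min}$. Let $k_j^0=\lfloor n\lambda_j^0\rfloor$. The integer intervals $R_j=(k^0_{j-1},k^0_j]$ are called *regimes*. The observations satisfy
$$
y_t=X_t'\theta_j^0+\varepsilon_t,\qquad t\in R_j,\quad j=1,\dots,m^0+1, \tag{1}
$$
where the $\theta_j^0\in\mathbb R^d$ are fixed and $\theta^0_j\ne\theta^0_{j+1}$. The innovations are independent. On $R_j$ they have distribution function $F_j$ with $F_j(0)=\tau$.

The predictors $X_t\in\mathbb R^d$ are nonrandom and have first coordinate 1. Random predictors independent of the innovations are covered by conditioning. Write
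$$
V_I=\sum_{t\in I}X_tX_t',\qquad b_n=\max_{t\le n}\|X_t\|.
$$

## 3. BREAK POINT DETECTION AND VARIABLE SELECTION USING MDL

A candidate model $\mathcal M$ divides $\{1,\dots,n\}$ into consecutive *segments* $I_1,\dots,I_{m+1}$, each of length at least $h_n$. Segment $I_\ell$ has a nonempty predictor set $A_\ell$ and a coefficient vector $\theta_\ell$ supported on $A_\ell$. With $\rho_\tau(z)=z\{\tau-1(z<0)\}$ and natural logarithms, define
$$
\begin{aligned}
\mathrm{MDL}(\mathcal M)&=\beta\log(m\vee1)+\sum_{\ell=1}^{m+1}\Big\{\mathrm{pen}(I_\ell)+\sum_{t\in I_\ell}\rho_\tau(y_t-X_t'\theta_\ell)\Big\},\\
\mathrm{pen}(I_\ell)&=\beta\Big\{\log n+|A_\ell|\log d+\frac{|A_\ell|}2\log|I_\ell|\Big\}.
\end{aligned}\tag{2}
$$
The choice $\beta=1/\log2$ gives criterion (11) of Aue et al. (2014). Any fixed $\beta>0$ is allowed here.

Two versions are treated together.

- With variable selection, $A_j^0$ denotes the support of $\theta_j^0$, assumed nonempty.
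- Without variable selection (their criterion (9)), all $A_\ell$ and all $A_j^0$ equal $\{1,\dots,d\}$.

In both versions put $s_j=|A_j^0|$.

Throughout, $\limsup h_n/n<\lambda_{\min}$, so that the true model $\mathcal M^0$ is a candidate for large $n$. Let $\hat{\mathcal M}$ be any measurable global minimizer of (2). Denote its number of breaks, break dates, predictor sets, and coefficients by $\hat m$, $\hat k_\ell$, $\hat A_\ell$, and $\hat\theta_\ell$. No further bound is placed on $m$ or on the coefficients.

## 4. LARGE-SAMPLE RESULTS

### 4.1 Consistency With an Unknown Number of Break Points

**Assumption 1.**

(a) There is a positive definite $\Sigma$ with $n^{-1}V_{(0,\lfloor nz\rfloor]}\to z\Sigma$ for all $z\in[0,1]$.

(b) Each $F_j$ has a continuous, positive density $f_j$ near zero.

(c) $\int\log(1+|z|)\,dF_j(z)<\infty$ for each $j$.

Parts (a) and (b) are the assumption of Aue et al. (2014). Part (c) is weaker than the finite mean used in the proof of their Lemma 1. Let $\phi(z)=\min(z^2,|z|)$, and let $\Sigma_A$ be the submatrix of $\Sigma$ indexed by $A$.

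**Theorem 1.** Let Assumption 1 hold and let $\liminf h_n/n>0$. Then:

(a) $\mathbb P(\hat m=m^0\text{ and }\hat A_j=A_j^0\text{ for all }j)\to1$.

(b) For $j\le m^0$, $\hat k_j/n\to\lambda_j^0$ in probability, and
$$
\sum_{\hat k_j\wedge k_j^0<t\le \hat k_j\vee k_j^0}\phi\{X_t'(\theta^0_{j+1}-\theta_j^0)\}=O_P(1).
$$

(c) The vectors $|R_j|^{1/2}(\hat\theta_j-\theta_j^0)_{A_j^0}$ converge jointly in distribution to independent normal vectors with mean zero and covariance matrices $\tau(1-\tau)f_j(0)^{-2}(\Sigma_{A_j^0})^{-1}$.

Suppose that the predictors are stationary and ergodic with second moment matrix $\Sigma$. The sum in (b), taken over $l$ observations on one side of $k_j^0$, then has a distribution free of $n$ and diverges as $l\to\infty$. In this case (b) gives $\hat k_j-k_j^0=O_P(1)$.

### 4.2 The Threshold for Short Segments

Short segments require the design to be regular on short intervals.

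**Assumption 2.** There are integers $g_n=n^{o(1)}$ with $b_n^2\log n=o(g_n)$, and constants $0<c_0\le C_0$, such that for large $n$ the eigenvalues of $V_I/|I|$ lie in $[c_0,C_0]$ for every interval $I\subset\{1,\dots,n\}$ with $|I|\ge g_n$.

By Rosenthal's inequality and the Borel–Cantelli lemma, this holds almost surely for iid predictors with all moments finite and a nonsingular second moment matrix. If they are also bounded, Hoeffding's inequality shows that any $g_n=n^{o(1)}$ with $g_n/\log n\to\infty$ will do.

For $\varepsilon\sim F_j$, put $\Lambda_j(\eta,v)=\log\mathbb E\exp[\eta\{\rho_\tau(\varepsilon)-\rho_\tau(\varepsilon-v)\}]$, which is always finite. Define
$$
\eta_j^*=\sup\{\eta\ge0:\Lambda_j(\eta,v)\le0\text{ for all }v\in\mathbb R\},\qquad
\eta_j^\circ=\frac{f_j(0)}{\tau(1-\tau)}. \tag{3}
$$

**Proposition 1.** Under Assumption 1(b), $\eta_j^*\le\eta_j^\circ$, with equality if $F_j$ has a log-concave density. Moreover, $\eta_j^*>0$ if and only if $\int e^{c|z|}dF_j(z)<\infty$ for some $c>0$.

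Two ranges of the minimum segment length are considered.

- *Case I:* $h_n=o(\log n)$. Set $a=0$ and $\eta_j=\eta_j^*$.
- *Case II:* $h_n/g_n\to\infty$ and $\log h_n/\log n\to a\in[0,1]$. Set $\eta_j=\eta_j^\circ$.

Case I includes the choice $h_n=10$ implemented by Aue et al. (2014). Let $\kappa_j=\beta\eta_j$ and
$$
\gamma_j=\frac{2(1-a)-\kappa_j\{4+(1+a)s_j\}}{2-\kappa_js_j} \tag{4}
$$
if the numerator is positive. Otherwise let $\gamma_j=0$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $h_n$ be as in Case I or Case II.

(a) All conclusions of Theorem 1 hold if
$$
\beta\eta_j\{4+(1+a)s_j\}>2(1-a)\qquad\text{for every }j. \tag{5}
$$

(b) Whether or not (5) holds,
$$
\frac{\log(1+\hat m)}{\log n}\to\gamma:=\max_j\gamma_j\qquad\text{in probability}.
$$
In particular, $\hat m$ diverges polynomially if (5) is strictly reversed for some $j$.

The minimal penalty multiplier is therefore
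$$
\beta^*=\max_j\frac{2(1-a)}{\eta_j\{4+(1+a)s_j\}},
$$
with $\beta^*=\infty$ if some $\eta_j=0$. It does not depend on $\Sigma$ or on the sizes of the breaks.

Informally, a stretch of $n^u$ observations in $R_j$ contains a window of length $n^{a+o(1)}$ on which refitting lowers the loss by about $(u-a)\eta_j^{-1}\log n$. Isolating one such window per stretch costs about $\beta\{2+s_j(u+a)/2\}\log n$. Condition (5) says that the cost exceeds the gain even at $u=1$. When (5) fails, the two balance at $u=1-\gamma_j$.

## 5. EXAMPLES

Let $\beta=1/\log 2$, and let all regimes have the same innovation distribution and the same number $s$ of predictors.

*Asymmetric Laplace innovations.* For the density $\sigma^{-1}\tau(1-\tau)e^{-\rho_\tau(z)/\sigma}$, Proposition 1 gives $\eta^*=\eta^\circ=1/\sigma$. With $h_n=10$, the criterion is consistent for $\sigma<(4+s)/(2\log2)$ and inconsistent for $\sigma$ above this value. The correctly specified case $\sigma=1$ is always consistent.

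*Normal innovations.* For $N(0,\sigma^2)$ innovations and $\tau=1/2$, both constants equal $4/(\sigma\sqrt{2\pi})$. With $s=2$ and $h_n=10$, the threshold is $\sigma\approx6.91$. At $\sigma=10$ the exponent is $\gamma\approx0.40$, and at $\sigma=100$ it is $\gamma\approx0.95$. A change in the unit of measurement can thus destroy consistency.

*Heavy tails.* For standard $t_5$ or Cauchy innovations and $\tau=1/2$, $\eta^*=0$. With $h_n=10$, $\hat m=n^{1-o_P(1)}$, and no larger constant $\beta$ changes this. On the other hand, $\eta^\circ>1$ for both distributions, so (5) holds throughout Case II. For bounded iid predictors, $h_n=\lceil\log^2n\rceil$ already restores consistency.

## 6. CONCLUSIONS

The quantile MDL criterion counts breaks consistently when segments have length proportional to $n$. For shorter segments its behavior is described by (4) and (5).

The results concern exact minimizers, fixed $d$ and $m^0$, and convergence in probability, whereas Aue et al. (2014) state almost sure convergence of the break fractions for known $m^0$. Two boundary cases remain unresolved. At $\beta=\beta^*$, only $1+\hat m=n^{o_P(1)}$ is shown. Minimum lengths between the orders $\log n$ and $g_n$ are not covered.

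## APPENDIX: PROOFS

Write $L=\log n$. "Whp" means with probability tending to one. Positive constants $c,C$ do not depend on $n$ and may change from line to line, and $n$ is always taken large. For an interval $I$ inside one regime, let
$$
Z_t(v)=\rho_\tau(\varepsilon_t)-\rho_\tau(\varepsilon_t-v),\qquad S_I(\delta)=\sum_{t\in I}Z_t(X_t'\delta),\qquad G(I)=\max_\delta S_I(\delta)\ge0.
$$
Put $M_I=S_I-\mathbb ES_I$ and $Q_I(\delta)=\sum_{t\in I}\phi(X_t'\delta)$. Let $Y(I)$ be the largest Lipschitz constant of $M_J$ over the subintervals $J\subset I$.

The function $Z_t$ is concave and 1-Lipschitz. Its derivative is $\psi(\varepsilon_t-v)$ almost everywhere, where $\psi(z)=\tau-1(z<0)$. By Assumption 1(b), there is $c_1>0$ such that, for $t\in R_j$,
$$
\mathbb EZ_t(v)=-\int_0^v\{F_j(z)-\tau\}\,dz\le-c_1\phi(v),\qquad |F_j(z)-\tau|\le C\min(1,|z|). \tag{A.1}
$$
As $v\to0$ with $\eta$ fixed,
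$$
\begin{gathered}
\mathbb EZ_t(v)\sim-\tfrac12f_j(0)v^2,\qquad \mathbb EZ_t(v)^2\sim\tau(1-\tau)v^2,\\
\Lambda_j(\eta,v)=\tfrac12\tau(1-\tau)\eta(\eta-\eta_j^\circ)v^2+o(v^2).
\end{gathered}\tag{A.2}
$$
Since $\phi(z)\ge z^2/(1+|z|)$,
$$
S_I(\delta)\le Y(I)\|\delta\|-c_1Q_I(\delta),\qquad Q_I(\delta)\ge\frac{\delta'V_I\delta}{1+b_n\|\delta\|}. \tag{A.3}
$$
By monotonicity, the convergence in Assumption 1(a) is uniform in $z$. Hence $\max_I\|V_I-|I|\Sigma\|=o(n)$ and $1\le b_n=o(\sqrt n)$.

A *piece* is a nonempty intersection $P=I_\ell\cap R_j$ of a segment of $\hat{\mathcal M}$ with a regime. For such a piece, write $\delta_P=\hat\theta_\ell-\theta_j^0$. Comparing $\hat{\mathcal M}$ with $\mathcal M^0$ gives
$$
\sum_\ell\mathrm{pen}(I_\ell)-\sum_PS_P(\delta_P)\le\beta L\sum_j(1+s_j/2)+C. \tag{A.4}
$$

### A.1 Proofs of Section 4.1

**Lemma 1.** Let Assumption 1 hold. All intervals below lie inside one regime.

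(a) $\mathbb EY(I)\le C(\operatorname{tr}V_I)^{1/2}$. Whp, $Y(I)\le C(L\operatorname{tr}V_I)^{1/2}$ for all $I$.

(b) For fixed $\alpha>0$, $\sup_{|I|\ge\alpha n}\sup_\delta\{S_I(\delta)+\sqrt n\|\delta\|\}=O_P(1)$.

(c) Under Assumption 2 there is a constant $K$ such that whp, for all $|I|\ge g_n$ and all $\delta$,
$$S_I(\delta)\le KL-(|I|L)^{1/2}\|\delta\|.$$

*Proof.* Integration along line segments shows that
$$
Y(I)\le\sup_{J\subset I,\ \delta}\Big\|\sum_{t\in J}X_t\{1(\varepsilon_t<X_t'\delta)-\mathbb P(\varepsilon_t<X_t'\delta)\}\Big\|.
$$
The following maximal inequality is standard (Pollard 1990). For independent $\xi_t$, constants $a_t$, and a Vapnik–Chervonenkis (VC) class $\mathcal B$,
$$
\mathbb E\sup_{B\in\mathcal B}\Big|\sum_ta_t\{1(\xi_t\in B)-\mathbb P(\xi_t\in B)\}\Big|\le C\Big(\sum_ta_t^2\Big)^{1/2},
$$
where $C$ depends only on the VC dimension. Apply it to each coordinate, with $\xi_t=(t,X_t,\varepsilon_t)$ and the sets $\{(t,x,e):t\in J,\ e<x'\delta\}$. This gives the first claim.

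Changing $\varepsilon_t$ changes $Y(I)$ by at most $\|X_t\|$. The bounded differences inequality (McDiarmid 1989) therefore gives
$$\mathbb P\{Y(I)>\mathbb EY(I)+z(\operatorname{tr}V_I)^{1/2}\}\le e^{-2z^2}.$$
Taking $z^2=2L$ and summing over at most $n^2$ intervals completes (a).

For $A,c>0$ and $0\le\epsilon\le c/(2A)$, considering $\epsilon w\le1$ and $\epsilon w>1$ separately shows that
$$
Aw-\frac{cw^2}{1+\epsilon w}\le\frac{A^2}{2c}\qquad(w\ge0).
$$
For (b), use this in (A.3) with $w=\sqrt n\|\delta\|$, $\epsilon=b_n/\sqrt n\to0$, and $A=1+Y(R_j)/\sqrt n=O_P(1)$. For (c), divide (A.3) by $L$ and take $w=(|I|/L)^{1/2}\|\delta\|$ and $\epsilon=b_n(L/g_n)^{1/2}\to0$. By (a), $A$ can then be taken constant. $\square$

The next lemma controls the part of a segment that extends past a true break.

**Lemma 2.** Let Assumption 1 hold. Let $T\subset R_j$ be a nonrandom interval sharing an endpoint with $R_j$. Let $\mathcal J$ consist of the empty set and the subintervals of $T$ sharing that endpoint. If $N=N_n$ satisfies $\operatorname{tr}V_T=o(N^2)$, then for fixed $\Delta\in\mathbb R^d$,
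$$
\sup_{J\in\mathcal J}\ \sup_{v\in\mathbb R^d}\Big\{S_J(\Delta+v)+\frac{c_1}2Q_J(\Delta+v)-\frac N4\|v\|\Big\}=O_P(1).
$$

*Proof.* Put $H(J,v)=Q_J(\Delta+v)+N\|v\|$. For $i\ge0$, let $J_i$ be the longest $J\in\mathcal J$ with $H(J,v)\le2^i$ for some $v$, and let $v_i$ be such a vector. These choices are nonrandom.

If $\phi(z)\le2^i$, then $|z|\le2^i$. Since $Z_t(z)$ differs from the constant $-\rho_\tau(-z)$ by at most $\min(|\varepsilon_t|,|z|)$,
$$
\operatorname{var}Z_t(z)\le\mathbb E\min(|\varepsilon_t|,|z|)^2\le\phi(z)\,\mathbb E\min(1+|\varepsilon_t|,2^i).
$$
Let $6\zeta=\min(c_1/2,1/4)$. By Kolmogorov's inequality,
$$
\mathbb P\Big\{\max_{J\in\mathcal J,\,J\subset J_i}M_J(\Delta+v_i)>\zeta2^i\Big\}\le\zeta^{-2}\,\mathbb E\min\{2^{-i}(1+|\varepsilon_t|),1\}.
$$
The right side is free of $n$, and it is summable in $i$ by Assumption 1(c). So, for a large fixed $i_0$, none of these events with $i\ge i_0$ occurs, except with arbitrarily small probability. Also $Y(T)\le\zeta N$ whp, by Lemma 1(a).

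Given $(J,v)$, take the smallest $i\ge i_0$ with $H(J,v)\le2^i$. Then $J\subset J_i$ and $\|v-v_i\|\le2^{i+1}/N$. Consequently
$$
M_J(\Delta+v)\le3\zeta2^i\le3\zeta2^{i_0}+6\zeta H(J,v).
$$
Adding $\mathbb ES_J\le-c_1Q_J$ proves the lemma. $\square$

**Proof of Theorem 1.** The numbers of segments and pieces are bounded.

*Step 1: Coarse localization.* Let $\Theta=1+\max_\ell\|\hat\theta_\ell\|$. By (A.3), (A.4), and Lemma 1(a),
$$\sum_PQ_P(\delta_P)\le O_P(\sqrt n)\,\Theta.$$
If $\Theta$ exceeds a suitable constant, the segment with the largest coefficient vector has a piece with $|P|\ge cn$ and $\|\delta_P\|\ge\Theta/2\ge1$. For this piece $Q_P(\delta_P)\ge cn\Theta/b_n$. Because $b_n=o(\sqrt n)$, it follows that $\Theta\le C$ whp. The same comparison then shows, for each fixed $\alpha>0$, that whp every piece with $|P|\ge\alpha n$ has $\|\delta_P\|\le\alpha$.

Take $\alpha$ small. A segment with two pieces of length at least $\alpha n$ has two such pieces in adjacent regimes. Whp this is impossible, since $\theta_j^0\ne\theta_{j+1}^0$. Letting $\alpha=\alpha_n\to0$ slowly enough yields the following structure whp. Each segment consists of one *main piece*, of length at least $cn$, and at most two *overhangs*. An overhang has length less than $\alpha_nn$ and is separated from the main piece by a true break. Every regime contains at least one main piece.

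*Step 2: Selection and dating.* Let $v_\ell$ be the vector $\delta_P$ of the main piece of $I_\ell$. On an overhang $J$ of $I_\ell$, $\delta_J=\Delta+v_\ell$, where $\Delta$ is a difference of adjacent true coefficient vectors. Apply Lemma 1(b) to the main pieces. Apply Lemma 2, with $|T|=\lceil\alpha_nn\rceil$ and $N=\sqrt n$, to the overhangs. This gives
$$
\sum_PS_P(\delta_P)\le O_P(1)-\frac{\sqrt n}2\sum_\ell\|v_\ell\|-\frac{c_1}2\sum_{\text{overhangs }J}Q_J(\delta_J). \tag{A.5}
$$
By (A.4), $v_\ell=O_P(L/\sqrt n)$. So whp $\hat A_\ell\supset A_j^0$ whenever the main piece of $I_\ell$ lies in $R_j$. Moreover,
$$
\sum_\ell\mathrm{pen}(I_\ell)=\beta L\sum_\ell(1+|\hat A_\ell|/2)+O(1).
$$
An extra segment or an extra predictor would make this exceed the right side of (A.4) by at least $\beta L/2-C$. By (A.5), this has probability tending to zero, which proves (a).

Now (A.4) and (A.5) give $\sqrt n\,v_j=O_P(1)$ and $Q_J(\Delta+v_j)=O_P(1)$ for each overhang $J$ of $I_j$. Since $\phi(x+y)\le4\phi(x)+4y^2$, also $Q_J(\Delta)=O_P(1)$. The observations between $\hat k_j$ and $k_j^0$, if there are any, form an overhang. This proves (b).

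*Step 3: Limit distribution.* Fix $w\in\mathbb R^d$ and put $z_t=X_t'w/\sqrt n$. Consider the decrease in the loss on $I_j$ when $\theta_j^0$ is replaced by $\theta_j^0+w/\sqrt n$. It differs from $S_{R_j}(w/\sqrt n)$ by at most two terms
$$\pm\{S_J(\Delta+w/\sqrt n)-S_J(\Delta)\}.$$
Here $J$ is an overhang and $Q_J(\Delta)=O_P(1)$, with $\Delta=0$ if $J\subset R_j$.

The centered part of such a term is at most $Y(T)\|w\|/\sqrt n=o_P(1)$ in absolute value. By (A.1) and the Cauchy–Schwarz inequality, the remaining part is bounded by
$$
C\Big\{Q_J(\Delta)\sum_{t\in J}z_t^2\Big\}^{1/2}+C\sum_{t\in J}z_t^2=o_P(1).
$$
Further, $\sum_{t\in R_j}\{Z_t(z_t)-z_t\psi(\varepsilon_t)\}$ has variance at most $\sum_{t\in R_j} z_t^2\,\mathbb P(|\varepsilon_t|\le|z_t|)=o(1)$. By (A.2), the decrease in the loss therefore equals
$$
\frac{w'}{\sqrt n}\sum_{t\in R_j}X_t\psi(\varepsilon_t)-\frac12f_j(0)(\lambda_j^0-\lambda_{j-1}^0)\,w'\Sigma w+o_P(1).
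$$
The decrease is concave in $w$, so this expansion is uniform on compact sets by the convexity lemma of Pollard (1991). Whp, $\sqrt n\,v_j=O_P(1)$ maximizes it over the vectors supported on $A_j^0$. Hence $\sqrt n\,v_j$ is within $o_P(1)$ of the corresponding maximizer of the quadratic. Part (c) follows from the Lindeberg theorem, $b_n=o(\sqrt n)$, and independence across regimes. $\square$

### A.2 Proofs of Section 4.2

**Proof of Proposition 1.** The inequality $\eta_j^*\le\eta_j^\circ$ follows from (A.2). For $v\ge0$, $Z_t(v)=\min(\varepsilon_t^+,v)-(1-\tau)v$, so
$$
e^{\Lambda_j(\eta,v)}=e^{-\eta(1-\tau)v}\Big[1+\eta\int_0^ve^{\eta z}\{1-F_j(z)\}\,dz\Big].
$$
This formula and its mirror image show that $\Lambda_j(\eta,\cdot)\le0$ provided that
$$
1-F_j(z)\le(1-\tau)e^{-\eta\tau z},\qquad F_j(-z)\le\tau e^{-\eta(1-\tau)z}\qquad(z\ge0). \tag{A.6}
$$
For a log-concave density, $\log F_j$ and $\log(1-F_j)$ are concave. Their tangents at zero give (A.6) with $\eta=\eta_j^\circ$.

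If an exponential moment exists, then (A.6) holds for small $\eta>0$: use the positive density for small $z$, Markov's inequality for large $z$, and monotonicity in between. Conversely, $\Lambda_j(\eta,v)\le0$ with $v>0$ implies $e^{\eta\tau v}\{1-F_j(v)\}\le1$. The left tail is treated in the same way. $\square$

From now on the assumptions of Theorem 2 are in force. A *chain* in $R_j$ is a sequence $P_1,\dots,P_r$ of consecutive adjacent intervals in $R_j$, listed from left to right or from right to left. In Case II each must have length at least $h_n/2$. The *offset* $D$ of the chain is the number of points of $R_j$ that precede $P_1$ in the chosen direction.

**Lemma 3.** Fix $0<\eta<\eta_j$ and $\zeta>0$. Whp, all chains in $R_j$, of every length $r\ge1$, satisfy
$$
\eta\sum_{i=1}^rG(P_i)\le\log(1+D)+\sum_{i=2}^r\log^+\frac{|P_{i-1}|}{|P_i|}+\zeta rL.
$$

*Proof.* By symmetry, it suffices to treat chains running from left to right. Fix a small $\omega\in(0,1/4)$. Call a member $P$ of a chain *short* if Case I holds and $|P|\le n^\omega$, and *long* otherwise. Long intervals satisfy $\omega|P|\ge g_n$.

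Define the *mesh* $\mu$ of $P$ as 1 if $P$ is short, and as the largest power of two not exceeding $\omega|P|$ if $P$ is long. In both cases
$$\mu\le|P|\le n^\omega\mu. \tag{A.7}$$
The *core* $P^\circ$ is the largest interval $(l,l']\subset P$ for which $l$ and $l'$ are multiples of $\mu$.

*Discretization.* We construct nonrandom sets $\mathcal D=\mathcal D(\mu,P^\circ)$ of at most $n^{3d\omega}$ vectors such that
$$
\mathbb Ee^{\eta S_{P^\circ}(\delta)}\le1\quad(\delta\in\mathcal D),\qquad G(P)\le\max_{\delta\in\mathcal D}S_{P^\circ}(\delta)+C\sqrt\omega L. \tag{A.8}
$$
The second inequality will hold whp for all $P$ simultaneously, with $C$ free of $\omega$. Let $\tilde\delta$ maximize $S_P$.

Suppose that $P$ is long. Then $|P^\circ|\ge|P|/2\ge g_n$. Put $\nu=(L/|P^\circ|)^{1/2}$. Lemma 1(c) gives $\|\tilde\delta\|\le K\nu$. Let $\mathcal D$ be an $\omega\nu$-net in the ball of radius $K\nu$, with at most $(1+2K/\omega)^d$ points.

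Each of the at most two intervals $J$ forming $P\setminus P^\circ$ has $\operatorname{tr}V_J\le C\omega|P|$. Thus $S_J(\tilde\delta)\le Y(J)\|\tilde\delta\|\le C\sqrt\omega L$. By (A.1) and Lemma 1(a), the Lipschitz constant of $S_{P^\circ}$ on the ball is at most
$$Y(P^\circ)+CK\nu\operatorname{tr}V_{P^\circ}\le CL/\nu.$$
Moving $\tilde\delta$ to the net therefore costs at most $C\omega L$. On the ball, $|X_t'\delta|\le Kb_n(L/g_n)^{1/2}\to0$. The exponential moment bound now follows from (A.2) and $\eta<\eta_j^\circ$.

Suppose that $P$ is short. Then $0<\eta<\eta_j^*$, and convexity of $\Lambda_j(\cdot,v)$ gives the exponential moment bound for every $\delta$. By Proposition 1, $\max_{t\in R_j}|\varepsilon_t|\le CL$ whp. Since $S_P(\tilde\delta)\ge0$, it follows that $\max_{t\in P}|X_t'\tilde\delta|\le CLn^\omega$.

The vectors $(X_t'\delta)_{t\in P}$ form a space of dimension at most $d$. In the maximum norm, the ball of radius $CLn^\omega$ in this space has an $n^{-\omega}$-net with at most $(3CLn^{2\omega})^d\le n^{3d\omega}$ points. Let $\mathcal D$ contain one preimage of each. Moving to the net changes $S_P$ by at most 1. This proves (A.8).

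*Counting.* A *code* of length $r$ is a list $(\mu_i,P_i^\circ,\delta_i)_{i\le r}$ that arises from some chain, with $\delta_i\in\mathcal D(\mu_i,P_i^\circ)$. Suppose that the left endpoint of $P_1^\circ$ is the $q$th multiple of $\mu_1$ at or after $k_{j-1}^0$. Give the code the weight
$$
W=q\prod_{i=2}^r\max(1,\mu_{i-1}/\mu_i).
$$
The entries of a code can be chosen successively as follows.

- Each mesh has at most $2L$ possible values.
- For the first left endpoint, $\sum_{q\le n}q^{-1}\le2L$.
- For $i\ge2$, the left endpoint of $P_i^\circ$ is a multiple of $\mu_i$ lying at most $\mu_{i-1}+\mu_i$ to the right of $P_{i-1}^\circ$. It has at most $3\max(1,\mu_{i-1}/\mu_i)$ possible values.
- Each right endpoint then has at most $n^\omega$ possible values, by (A.7).
- Each $\delta_i$ has at most $n^{3d\omega}$ possible values.

Hence the sum of $W^{-1}$ over all codes of length $r$ is at most $n^{(3d+2)\omega r}$.

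The cores in a code are disjoint. Independence, (A.8), and Markov's inequality give
$$
\mathbb P\Big\{\eta\sum_iS_{P_i^\circ}(\delta_i)>\log W+(3d+3)\omega rL\Big\}\le W^{-1}n^{-(3d+3)\omega r}.
$$
Summing over all codes gives at most $\sum_{r\ge1}n^{-\omega r}\to0$. Finally, $q\le1+D$, and $\mu_{i-1}/\mu_i\le n^\omega|P_{i-1}|/|P_i|$ by (A.7). The lemma follows on choosing $\omega$ with $(3d+4)\omega+C\eta\sqrt\omega\le\zeta$. $\square$

Define the affine function
$$
\Psi_j(u)=\kappa_j\{2+s_j(u+a)/2\}-(u-a).
$$
Condition (5) says that $\Psi_j(1)>0$ for every $j$. If $\Psi_j(1)\le0$, then $\Psi_j$ is strictly decreasing and vanishes at $1-\gamma_j\in[a,1]$. Also, $\Psi_j(a)>0$ whenever $\eta_j>0$.

**Lemma 4.** Let $\eta_j>0$, and let $u_j\in[a,1]$ satisfy $\Psi_j(u_j)>0$. Whp, all chains in $R_j$ satisfy
$$
\sum_{i=1}^r\Big\{\beta L+\frac{\beta s_j}2\log|P_i|-G(P_i)\Big\}\ge crL-C\log(1+D)-CL\,\#\{i:|P_i|>n^{u_j}\}.
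$$

*Proof.* Choose positive $\eta<\eta_j$ and $\beta'<\beta$ such that $\Psi_j$ stays positive on $[a,u_j]$ when $\kappa_j$ is replaced by $\kappa'=\beta'\eta$. Put $a_i=\log|P_i|/L$. Then $a_i\in[0,1]$ and $a_i\ge a-o(1)$ uniformly. By monotonicity in $v$ and continuity, for large $n$,
$$
u-v\le\kappa'\{2+s_j(u+v)/2\}\qquad\text{whenever } a-o(1)\le v\le u\le u_j.
$$
Split $a_1,\dots,a_r$ into maximal strictly decreasing runs. Then $\sum_{i\ge2}(a_{i-1}-a_i)^+$ is the sum, over the runs, of the first term minus the last term.

A run with one term contributes zero. A longer run that starts at or below $u_j$ contributes at most $\kappa'\sum(1+s_ja_i/2)$, with the sum taken over that run. Any other run contributes at most 1. Therefore
$$
\sum_{i=2}^r(a_{i-1}-a_i)^+\le\kappa'\sum_{i=1}^r(1+s_ja_i/2)+\#\{i:a_i>u_j\}.
$$
Now apply Lemma 3 with $\zeta=\eta(\beta-\beta')/2$. $\square$

**Lemma 5.** Fix $\eta>\eta_j$ and $0<x_1<x_2$. There are integers $l_n\ge h_n$ with $l_n=n^{a+o(1)}$ such that, for large $n$, every interval $B\subset R_j$ of length $l_n$ has a nonrandom vector $\delta_B$ with
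$$\mathbb P\{S_B(\delta_B)\ge x_1L\}\ge n^{-\eta x_2}.$$
In Case II, $\delta_B$ is supported on $A_j^0$.

*Proof.* Fix $x\in(x_1,x_2)$. For a number $\eta'\in(0,\eta)$ chosen below, let $\mathbb P'$ have density proportional to $e^{\eta'S_B(\delta_B)}$ with respect to $\mathbb P$. The innovations remain independent under $\mathbb P'$.

In Case I, choose $v$ with $\Lambda_j(\eta,v)>0$. The convex function $\Lambda_j(\cdot,v)$ vanishes at zero and has negative slope there. It thus has a root $\eta'\in(0,\eta)$ at which its slope $\chi$ is positive. Take $\delta_B=(v,0,\dots,0)'$ and $l_n=\lceil xL/\chi\rceil$. Under $\mathbb P'$, the summands of $S_B(\delta_B)$ are iid and bounded, with mean $\chi$.

In Case II, take $l_n=h_n$ and $\eta'=\eta_j^\circ$. Choose $\delta_B$ supported on $A_j^0$ with $\delta_B'V_B\delta_B=2xL/f_j(0)$. By Assumption 2, $z_t=X_t'\delta_B\to0$ uniformly. By (A.2), $\sum_{t\in B}\Lambda_j(\eta',z_t)=o(L)$ and
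$$
\mathbb E'Z_t(z_t)=\mathbb EZ_t(z_t)+\eta'\,\mathbb EZ_t(z_t)^2+O(|z_t|^3)=\{\tfrac12f_j(0)+o(1)\}z_t^2.
$$
The variance of $S_B(\delta_B)$ under $\mathbb P'$ is at most $\sum_{t\in B} z_t^2=O(L)$.

In both cases, uniformly in $B$, the normalizing constant of $\mathbb P'$ is $n^{o(1)}$, and $S_B(\delta_B)/L\to x$ in $\mathbb P'$-probability. Hence
$$\mathbb P\{x_1L\le S_B(\delta_B)\le x_2L\}\ge n^{-\eta'x_2-o(1)}\ge n^{-\eta x_2}.\qquad\square$$

**Proof of Theorem 2.** If some $\eta_j=0$, then (5) fails, $\gamma=1$, and the upper bound in (b) is trivial. In Steps 1 and 2 it can therefore be assumed that all $\eta_j$ are positive.

*Step 1: Upper bound on $\hat m$.* Whp, every piece $P\subset R_j$ of a segment $I_\ell$ satisfies
$$
\mathrm{pen}(I_\ell)-S_P(\delta_P)\ge\beta L+\frac{\beta s_j}2\log|P|-G(P)-\beta d\log g_n. \tag{A.9}
$$
This is immediate if $\hat A_\ell\supset A_j^0$ or $|P|<g_n$. Otherwise $\|\delta_P\|\ge c$, and Lemma 1(c) gives $S_P(\delta_P)\le KL-c(g_nL)^{1/2}\le-\beta dL$, which also implies (A.9). Note that $\log g_n=o(L)$.

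Call a piece a *boundary piece* if its segment meets more than one regime. There are at most $2m^0$ of these, and each shares an endpoint with its regime. Consider a boundary piece $J$ with $|J|<g_n$. In Case I, Lemma 3 with $r=1$, $D=0$, and arbitrary $\zeta$ gives
$$S_J(\delta_J)\le G(J)=o_P(L). \tag{A.10}$$
In Case II, $J$ is the first or last piece of its segment, and the adjacent piece $P$ of that segment has $|P|\ge h_n/2$. Lemma 2 with $|T|=g_n$ and $N=(g_nL)^{1/2}$ gives
$$
S_J(\delta_J)\le O_P(1)+\tfrac14(g_nL)^{1/2}\|\delta_P\|. \tag{A.11}
$$
Let $\sum^*$ denote summation over the boundary pieces of length at least $g_n$. Each of them is adjacent to at most two shorter ones. Lemma 1(c), together with (A.10) or (A.11), shows that whp
$$
\sum_{\text{boundary }P}S_P(\delta_P)\le CL-\frac12{\sum}^*(|P|L)^{1/2}\|\delta_P\|.
$$

Choose $u_j\in[a,1]$ with $\Psi_j(u_j)>0$. The segments lying entirely in $R_j$, if there are any, form a chain. At most $n^{1-u_j}$ of them are longer than $n^{u_j}$. Together these chains contain at least $\hat m+1-m^0$ segments. Inserting (A.9), Lemma 4, and the last display into (A.4) gives, whp,
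$$
\hat m+{\sum}^*(|P|/L)^{1/2}\|\delta_P\|\le C\sum_jn^{1-u_j}. \tag{A.12}
$$
Each $u_j$ may be taken arbitrarily close to $1-\gamma_j$. This proves the upper bound in (b).

*Step 2: Proof of (a).* Under (5), take all $u_j=1$. By (A.12), whp $\hat m\le C$, and every boundary piece of length at least $g_n$ has $\|\delta_P\|\le C(L/|P|)^{1/2}=o(1)$. Adjacent regimes have different coefficients, so no segment has two pieces of length at least $g_n$.

Call one longest piece of each segment its main piece. Every other piece $J$ is a boundary piece shorter than $g_n$, and it satisfies $S_J(\delta_J)\le o_P(L)$. In Case I this is (A.10). In Case II it follows from (A.11), whose last term is at most $CL(g_n/h_n)^{1/2}$.

The main pieces in $R_j$ cover that regime, except for fewer than $g_n$ points at each end. In particular, $\hat m\ge m^0$. Let $P_j^*$ be a longest main piece in $R_j$. Then $|P_j^*|\ge cn$, and $G(P_j^*)=O_P(1)$ by Lemma 1(b). For this piece, the right side of (A.9) is $\beta L(1+s_j/2)-o_P(L)$.

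The other main pieces in $R_j$ form at most two chains, which run toward $P_j^*$ from the two ends of $R_j$. Their offsets are smaller than $g_n$, so $\log(1+D)=o(L)$. By (A.9) and Lemma 4 with $u_j=1$, the left side of (A.4) is at least
$$
\beta L\sum_j(1+s_j/2)+c(\hat m-m^0)L-o_P(L).
$$
Hence whp $\hat m=m^0$ and $|\hat k_j-k_j^0|<g_n$ for all $j$.

Choose $\epsilon$ with $\limsup h_n/n<\epsilon<\lambda_{\min}$. Whp, all segments of $\hat{\mathcal M}$ have length at least $\epsilon n$. On this event, $\hat{\mathcal M}$ also minimizes (2) over the smaller class with minimum length $\lceil\epsilon n\rceil$. Theorem 1 now gives (a).

*Step 3: Lower bound on $\hat m$.* There is nothing to prove if $\gamma=0$. Otherwise fix $j$ with $\gamma_j=\gamma$, and fix $u\in(1-\gamma,1)$. Then $u>a$ and $\Psi_j(u)<0$. With $x_0=\beta\{2+s_j(u+a)/2\}$, the latter inequality reads $\eta_jx_0<u-a$. Choose $x_0<x_1<x_2$ and $\eta>\eta_j$ such that $\eta x_2<u-a$.

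Divide $R_j$ into blocks of length $\lceil n^u\rceil$, discarding a remainder. The middle third of each block contains $n^{u-a-o(1)}$ disjoint intervals of length $l_n$. By Lemma 5 and independence, the probability that none of them satisfies $S_B(\delta_B)\ge x_1L$ is at most $\exp(-n^c)$. So whp every block contains such an interval $B$ in its middle third.

Let $q$ be a fixed integer, and suppose that a segment of $\hat{\mathcal M}$ contains $q+2$ consecutive blocks. Let $U$ be the union of the middle $q$ blocks. Modify the model as follows.

- On the two parts of the segment outside $U$, keep the old predictor set and coefficients.
- In each block of $U$, make one such interval $B$ a segment with coefficients $\theta_j^0+\delta_B$. Its predictor set is $\{1,\dots,d\}$ in Case I and $A_j^0$ in Case II.
- Make the $q+1$ remaining intervals of $U$ segments with predictor set $A_j^0$ and coefficients $\theta_j^0$.

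All new segments have length at least $h_n$. Each interval $B$ has penalty $\beta\{1+s_ja/2+o(1)\}L$. Each remaining interval of $U$ has penalty $\beta\{1+s_ju/2+o(1)\}L$. The total penalty thus rises by at most $CL+qx_0L+o(L)$, where $C$ is free of $q$.

The loss changes by at most $G(U)-qx_1L$, and $G(U)\le KL$ whp by Lemma 1(c). If $q(x_1-x_0)>C+K$, the modification strictly lowers (2), which contradicts the minimality of $\hat{\mathcal M}$.

For this $q$, whp every segment contains at most $(q+4)\lceil n^u\rceil$ points of $R_j$. Hence $\hat m+1\ge cn^{1-u}$. Letting $u$ decrease to $1-\gamma$ completes the proof of (b). $\square$

## REFERENCES

Aue, A., Cheung, R. C. Y., Lee, T. C. M., and Zhong, M. (2014), "Segmented Model Selection in Quantile Regression Using the Minimum Description Length Principle," *Journal of the American Statistical Association*, 109, 1241–1256.

Aue, A., Cheung, R. C. Y., Lee, T. C. M., and Zhong, M. (2017), "Piecewise Quantile Autoregressive Modeling for Nonstationary Time Series," *Bernoulli*, 23, 1–22.

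Bai, J. (1998), "Estimation of Multiple-Regime Regressions With Least Absolute Deviation," *Journal of Statistical Planning and Inference*, 74, 103–134.

Barron, A. R., and Cover, T. M. (1991), "Minimum Complexity Density Estimation," *IEEE Transactions on Information Theory*, 37, 1034–1054.

Ciuperca, G. (2016), "Adaptive LASSO Model Selection in a Multiphase Quantile Regression," *Statistics*, 50; arXiv:1309.1262.

Davis, R. A., and Yau, C. Y. (2013), "Consistency of Minimum Description Length Model Selection for Piecewise Stationary Time Series Models," *Electronic Journal of Statistics*, 7, 381–411.

Dümbgen, L., and Spokoiny, V. G. (2001), "Multiscale Testing of Qualitative Hypotheses," *The Annals of Statistics*, 29, 124–152.

Erdős, P., and Rényi, A. (1970), "On a New Law of Large Numbers," *Journal d'Analyse Mathématique*, 23, 103–111.

Grünwald, P. D., and Mehta, N. A. (2020), "Fast Rates for General Unbounded Loss Functions: From ERM to Generalized Bayes," *Journal of Machine Learning Research*, 21; arXiv:1605.00252.

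Jula Vanegas, L., Behr, M., and Munk, A. (2022), "Multiscale Quantile Segmentation," *Journal of the American Statistical Association*, 117; arXiv:1902.09321.

Kabluchko, Z., and Wang, Y. (2014), "Limiting Distribution for the Maximal Standardized Increment of a Random Walk," *Stochastic Processes and Their Applications*, 124; arXiv:1211.3301.

Koenker, R., and Bassett, G. (1978), "Regression Quantiles," *Econometrica*, 46, 33–50.

McDiarmid, C. (1989), "On the Method of Bounded Differences," in *Surveys in Combinatorics*, Cambridge: Cambridge University Press, pp. 148–188.

Oka, T., and Qu, Z. (2011), "Estimating Structural Changes in Regression Quantiles," *Journal of Econometrics*, 162, 248–267.

Pollard, D. (1990), *Empirical Processes: Theory and Applications*, Hayward, CA: Institute of Mathematical Statistics.

Pollard, D. (1991), "Asymptotics for Least Absolute Deviation Regression Estimators," *Econometric Theory*, 7, 186–199.

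van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D., and Williamson, R. C. (2015), "Fast Rates in Statistical and Online Learning," *Journal of Machine Learning Research*, 16; arXiv:1507.02592.

Verzelen, N., Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2023), "Optimal Change-Point Detection and Localization," *The Annals of Statistics*, 51; arXiv:2010.11470.

Yao, Y.-C. (1988), "Estimating the Number of Change-Points via Schwarz' Criterion," *Statistics and Probability Letters*, 6, 181–189.

Zheng, C., Eckley, I. A., and Fearnhead, P. (2022), "Consistency of a Range of Penalised Cost Approaches for Detecting Multiple Changepoints," *Electronic Journal of Statistics*, 16; arXiv:1911.01716.
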